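# Cost Overruns in the Control of the Stochastic Burgers Equation Driven by Lévy Noise with Bounded Jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the realised enstrophy cost of the viscous Burgers equation on an interval, with Dirichlet conditions and bounded distributed controls. The noise is an additive, square integrable Lévy process whose jumps have maximal $L^2$ size $b\in(0,\infty)$. For a horizon $T\ge1$, a margin $K\gg(T\log(1+T))^{2/3}$ and unit weight on the terminal energy, the least probability that the cost exceeds the value function by $K$ is $\exp(-(1+o(1))b^{-1}\sqrt K\log K)$. Any control that minimises the mean cost attains this rate. In particular, the time averaged enstrophy of the uncontrolled equation obeys a large deviation principle with speed $\sqrt T\log T$ and an explicit non-convex rate function. We also show that the time integral of the $q$-th power of the $H^1$ norm has exponential moments exactly when $q\le4/3$.

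## 1. Introduction

Minimising the enstrophy of a randomly forced Burgers flow is a basic model for the control of turbulence. For Gaussian noise, Da Prato and Debussche [5, 6] solved this problem by dynamic programming. Their analysis uses the estimate

$$\mathbb E\exp\Big(\varepsilon\int_0^T\|X(t)\|_1^2\,dt\Big)<\infty\quad\text{for small }\varepsilon>0,\tag{1.1}$$

where $X$ is the solution and $\|\cdot\|_1$ is the $H^1_0$ norm. The same estimate underlies Gourcy's large deviation principle for the occupation measure [12]. Exponential moments of the energy were recently obtained for Gaussian white noise in [7].

Less is known when the noise has jumps. Mohan, Sakthivel and Sritharan [16] formulated the control problem for Lévy noise. Their argument relies on a version of (1.1), stated as [16, Proposition 4.2], whose proof they defer. Hu and Wang [15] point out that (1.1) is difficult with jumps, and prove it with $\|X\|_1$ in place of $\|X\|_1^2$. They deduce large deviations at speed $T$ for time averages of bounded observables, which do not include the enstrophy. For the convective Brinkman–Forchheimer equations, Gautam and Mohan [11] avoid exponential moments by using the absorption term.

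The control problem of [16] concerns the mean of the cost. In this paper we ask how unlikely a controller can make it that the cost actually incurred, $\mathcal C_T$, overruns the value function $v(T,x)$. For Gaussian models such questions are treated by duality with risk-sensitive control (see [4, 19]). That route is closed here, because we show that (1.1) fails for every $\varepsilon>0$ and every admissible control.

We take bounded controls and additive, time-homogeneous, square integrable noise with maximal jump size $b\in(0,\infty)$. For the cost of [16], $T\ge1$ and $K\gg(T\log(1+T))^{2/3}$, Theorem 7.1 gives

$$\log\inf_U\mathbb P\big(\mathcal C_T>v(T,x)+K\big)\sim-\frac{\sqrt K\log K}{b}.\tag{1.2}$$

The right-hand side does not involve the Gaussian part of the noise, the intensity of the jumps or the bound on the controls. A control that minimises the mean cost, whenever there is one, attains (1.2) for all these $K$ at once. Theorem 7.2 deduces a full large deviation principle for the cost per unit time. Theorem 7.3 finds the order of the logarithmic tail of $\int_0^T\|X\|_1^q\,dt$ for every $0<q\le2$. It raises the exponent $1$ of [15] to $4/3$ and shows that $4/3$ is the largest possible. This is also the exponent that occurs in the equation of first variation in [16].

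The mechanism behind (1.2) is a burst of $n$ almost parallel jumps, which injects energy $b^2n^2$. The convective term destroys such a state in a time of order $1/n$. The jumps must therefore arrive within that time, and this has probability about $e^{-2n\log n}$. Without the convective term the price would be only $e^{-n\log n}$.

Deviations produced by one large event go back to Nagaev [17]. For time averages of one-dimensional diffusions they are studied in [1, 18]. Bounds for the Burgers equation that do not depend on the initial datum are classical for smooth forcing [2]. Dissipation and $L^1$ synchronisation through a Dirichlet boundary appear in [8, 13]. We use these effects through a virial-type weighted energy, which needs no spatial regularity of the noise. Taking its weight close to one gives the exact constant.

Sections 2 and 3 set up the problem. Section 4 proves the upper estimates and Section 5 the lower ones. Section 6 treats the dependence on the control over long horizons. The main results are proved in Section 7, and Appendix A contains the form of the Itô formula that we need.

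## 2. Mathematical Formulation

On $(0,1)$ we consider the controlled equation with unit viscosity

$$\left\{\begin{aligned}&dX=\big[D_\xi^2X+XD_\xi X+U\big]dt+Q^{1/2}dW+\int_{\mathcal Z}G(z)\widetilde N(dt,dz),\\&X(0,t)=X(1,t)=0,\qquad X(\xi,0)=x(\xi).\end{aligned}\right.\tag{2.1}$$

For a fixed $\gamma\ge0$, the *realised cost* is the random variable

$$\mathcal C_T=\int_0^T\!\!\int_0^1\Big(|D_\xi X|^2+\frac12|U|^2\Big)d\xi\,dt+\gamma\int_0^1|X(\xi,T)|^2d\xi .\tag{2.2}$$

The functional of [16] is $\mathbb E\,\mathcal C_T$ with $\gamma=1$. We put $\gamma_*=\max\{\gamma,1/2\}$.

### 2.1. Functional Setting

We write $H=L^2(0,1)$, with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$, and $V=H_0^1(0,1)$, with norm $\|y\|_1=\|D_\xi y\|$. Thus $\|y\|\le\|y\|_{L^\infty}\le\|y\|_1$. The pairing of $V'$ and $V$ is $((\cdot,\cdot))$. We set $A=-D_\xi^2$ and $B(y)=\frac12D_\xi(y^2)$. The eigenfunctions of $A$ are $e_k=\sqrt2\sin k\pi\xi$.

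The absolute value will be approximated by $\beta_\delta(a)=\sqrt{a^2+\delta^2}-\delta$, which satisfies

$$|a|-\delta\le\beta_\delta\le|a|,\quad|\beta_\delta'|\le1,\quad0\le\beta_\delta''\le\delta^{-1},\quad a^2\beta_\delta''\le\delta,\quad0\le a\beta_\delta'-\beta_\delta\le\delta.\tag{2.3}$$

### 2.2. Lévy Noise and Hypothesis

Here $W$ is a cylindrical Wiener process on $H$. The Poisson random measure $N$ is independent of $W$ and has intensity $dt\,\mu(dz)$, where $\mu$ is a $\sigma$-finite measure on a Polish space $\mathcal Z$. Its compensated version is $\widetilde N$. The filtration $(\mathscr F_t)$ is the augmented one generated by $W$ and $N$.

**Assumption 2.1.** The following conditions hold throughout.

- $(A_1)$ The operator $Q$ is symmetric, non-negative and of trace class. It may vanish.
- $(A_2)$ The map $G:\mathcal Z\to H$ is Borel, $\int_{\mathcal Z}\|G\|^2d\mu<\infty$, and $b:=\operatorname{ess\,sup}_\mu\|G\|$ lies in $(0,\infty)$.

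We may suppose that $\|G\|\le b$ everywhere. We write $dL$ for the noise in (2.1), and set

$$\sigma=\operatorname{Tr}Q+\int_{\mathcal Z}\|G(z)\|^2\mu(dz).$$

**Example 2.1.** Take $Q=A^{-3/4}$, let $\mu$ be a unit point mass, and let $G=e_1$. Then $b=1$. This noise also belongs to the class considered in [16].

**Definition 2.1.** A real process $Z$ has *drift* $a$ and *noise bound* $h$ if

$$dZ=a\,dt+(\zeta,Q^{1/2}dW)+\int_{\mathcal Z}j(t,z)\widetilde N(dt,dz),$$

where $\zeta,j,h$ are predictable, $h$ is locally bounded, $\|\zeta\|\le h$ and $|j(t,z)|\le h(t)\|G(z)\|$.

**Lemma 2.1.** *Let $Z$ have drift $a$ and noise bound $h$.*

*(i) The predictable bracket of its martingale part grows at rate at most $\sigma h^2$.*

*(ii) If $f$ is $C^2$, then $f(Z)$ has drift at most $f'(Z)a+\frac\sigma2h^2\sup(f'')^+$. The supremum is over the values between $Z(t-)$ and $Z(t-)+j(t,z)$, $z\in\mathcal Z$.*

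*(iii) If $a+\frac\sigma2h^2e^{bh}\le k$ on $[s,s+\tau]$ for a constant $k\ge0$, then*

$$\mathbb E\big[e^{Z(s+\tau)-Z(s)}\,\big|\,\mathscr F_s\big]\le e^{k\tau},\qquad\mathbb P\Big(\sup_{[s,s+\tau]}Z-Z(s)\ge y\,\Big|\,\mathscr F_s\Big)\le e^{k\tau-y}.$$

*Proof.* Part (i) is immediate, and (ii) follows from the Itô and Taylor formulas. Since $e^j-1-j\le\frac12j^2e^{|j|}$, the Itô formula shows that $e^{Z(t)-Z(s)-k(t-s)}$ is a non-negative supermartingale. This gives (iii). ∎

The letters $C,c$ denote positive constants. They may depend on the noise, on $\gamma$, on the bound $\rho$ below and on parameters fixed in a statement or proof. They never depend on the control, and they depend on $x$ or $T$ only when we say so.

## 3. The Control Problem and the Energy Balance

Fix $\rho\in[0,\infty)$. The set $\mathscr U_\rho$ of admissible controls consists of the predictable $H$-valued processes with $\|U(t)\|\le\rho$. The case $\rho=0$ is the uncontrolled equation. In abstract form, (2.1) reads

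$$dX=[-AX+B(X)+U]\,dt+dL,\qquad X(0)=x\in H.\tag{3.1}$$

**Theorem 3.1** (see [3, 9])**.** *For $x\in H$ and $U\in\mathscr U_\rho$, equation (3.1) has a unique adapted solution whose paths are càdlàg in $H$ and belong to $L^2(0,T;V)$ for every $T$.*

Because the noise is additive, the solution can be constructed path by path after subtracting the stochastic convolution. The value function is

$$v(T,x)=\inf_{U\in\mathscr U_\rho}\mathbb E\,\mathcal C_T .$$

Define

$$R(t)=\int_0^t\Big[(U,X)+\frac12\|U\|^2\Big]ds,\qquad\mathcal E(t)=\int_0^t\big[2\|X\|_1^2-2(U,X)-\sigma\big]ds .$$

The cost then splits as

$$\mathcal C_T=\frac\sigma2T+R(T)+\mathcal Y_T,\qquad\mathcal Y_T:=\frac12\mathcal E(T)+\gamma\|X(T)\|^2.\tag{3.2}$$

By the Itô formula (Lemma A.1), the process

$$M(t)=\mathcal E(t)+\|X(t)\|^2\tag{3.3}$$

has drift $0$ and noise bound $2(\|X(t-)\|+b)$. Inside time integrals we do not distinguish $X(t-)$ from $X(t)$.

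Asymptotic statements in $(T,K)$ refer to a fixed $x\in H$ and to the regime

$$T\ge1,\qquad\frac{K}{(T\log(1+T))^{2/3}}\to\infty.\tag{3.4}$$

It includes fixed $T$ with $K\to\infty$, and $K$ proportional to $T$ with $T\to\infty$. In this regime $K\to\infty$ and $T\log K=o(K^{3/2})$. Hence

$$\frac{T\log^2K}{K}=o\big(\sqrt K\log K\big),\qquad\sqrt K\log K=o\big(\min\{K,K^2/T\}\big).\tag{3.5}$$

## 4. A-priori Estimates of the Controlled Burgers Equation

The usual energy identity does not see the convective term. To capture its damping effect we weight the positive and negative parts differently. For $0\le\delta\le1$, let

$$\Phi_\delta(y)=\|y\|^2+\delta\int_0^1\big[\xi\,(y^+)^2+(1-\xi)(y^-)^2\big]d\xi .$$

**Lemma 4.1.** *We have $\|y\|^2\le\Phi_\delta(y)\le2\|y\|^2$ and $\|D\Phi_\delta(y)\|\le2(1+\delta)\|y\|$. The process $\Phi_\delta(X)$ has noise bound $4(\|X(t-)\|+b)$ and drift at most*

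$$-2\|X\|_1^2-\frac{2\delta}3\|X\|^3+4\rho\|X\|+2\sigma.\tag{4.1}$$

*Proof.* The gradient is $D\Phi_\delta(y)=2y+2\delta p$, where $p=\xi y^+-(1-\xi)y^-$. It is $4$-Lipschitz on $H$, satisfies the stated bound, and obeys $\|D\Phi_\delta(y)\|_1\le C\|y\|_1$.

Let $y\in V$. Since $\int_0^1y^\pm D_\xi y\,d\xi=0$,

$$((Ay,p))=\int_{\{y>0\}}\xi|D_\xi y|^2d\xi+\int_{\{y<0\}}(1-\xi)|D_\xi y|^2d\xi\ge0.$$

An integration by parts gives

$$(B(y),p)=\frac13\int_0^1\big[\xi D_\xi(y^+)^3-(1-\xi)D_\xi(y^-)^3\big]d\xi=-\frac13\|y\|_{L^3}^3\le-\frac13\|y\|^3.$$

Also $(B(y),y)=0$. Lemma A.1 now gives the result. ∎

Below we compose $\Phi_\delta(X)$ with smooth functions. For a process $F(X)$ obtained in this way, the noise coefficients are $DF(X(t-))$ and $F(X(t-)+G)-F(X(t-))$. The supremum of $\|DF\|$ over the ball of radius $b$ about $X(t-)$ is therefore a noise bound.

Put

$$\Psi(y)=\sqrt{1+\Phi_1(y)},\qquad\mathcal D(y)=\frac{\|y\|_1^2}{\Psi(y)}+\Psi(y)^2 .$$

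The function $\Psi$ is $2$-Lipschitz, and $\max\{1,\|y\|\}\le\Psi(y)\le1+2\|y\|$. By (4.1) and the concavity of the square root, there are $\kappa\in(0,1]$ and $C_0>0$ such that

$$\Psi(X)\text{ has drift at most }C_0-\kappa\mathcal D(X)\text{ and noise bound }2.\tag{4.2}$$

Define

$$\Xi(s,t)=\sup_{s\le t'\le t}\Big[\Psi(X(t'))+\kappa\int_s^{t'}\mathcal D(X)\Big].$$

We have $\|y\|_1^{4/3}=(\|y\|_1^2/\Psi)^{2/3}(\Psi^2)^{1/3}\le\mathcal D(y)$ and $\mathcal D\ge1$. With $\Xi=\Xi(s,t)$, it follows that

$$\sup_{[s,t]}\|X\|+|R(t)-R(s)|+\int_s^t\big(\|X\|_{L^\infty}+\|X\|_1^{4/3}\big)\le C\,\Xi,\qquad\int_s^t\|X\|_1^2\le C\,\Xi^2.\tag{4.3}$$

**Proposition 4.1.** *Let $\psi(\lambda)=C_0\lambda+2\sigma\lambda^2e^{2b\lambda}$. For all $x\in H$, $U\in\mathscr U_\rho$, $s\ge0$ and $\lambda,\tau,y>0$,*

$$\mathbb P\big(\Xi(s,s+\tau)\ge\Psi(X(s))+y\,\big|\,\mathscr F_s\big)\le e^{-\lambda y+\tau\psi(\lambda)},\tag{4.4}$$

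$$\mathbb E\big[e^{\lambda\Psi(X(s+\tau))}\,\big|\,\mathscr F_s\big]\le\exp\Big(\frac{\lambda}{\kappa\tau}+\tau\psi(\lambda)\Big).\tag{4.5}$$

*Proof.* For (4.4), apply Lemma 2.1(iii) to $\lambda\Psi(X(t))+\lambda\kappa\int_s^t\mathcal D(X)$.

For (4.5), apply it to $\lambda\vartheta^2\Psi(X(t))$, where $\vartheta=(t-s)/\tau$. This process vanishes at $t=s$ and has noise bound $2\lambda$. Its drift is at most

$$\lambda\Big(\frac{2\vartheta\Psi}{\tau}-\kappa\vartheta^2\Psi^2+C_0\Big)\le\lambda\Big(\frac1{\kappa\tau^2}+C_0\Big).\qquad∎$$

Integrating (4.4), with $2\lambda$ in place of $\lambda$, gives

$$\mathbb E\big[e^{\lambda\Xi(s,s+\tau)}\,\big|\,\mathscr F_s\big]\le2e^{\lambda\Psi(X(s))+\tau\psi(2\lambda)},\qquad\mathbb E\big[\Xi(s,s+2)^2\,\big|\,\mathscr F_s\big]\le C(1+\|X(s)\|)^2.\tag{4.6}$$

Together with (4.5) on $[t-\frac12,t]$, this yields a bound that does not depend on the past:

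$$\mathbb E\big[e^{\lambda\Xi(t,t+2)}\,\big|\,\mathscr F_s\big]\le C(\lambda)\qquad\text{for }t\ge s+\tfrac12.\tag{4.7}$$

By (4.6), $M$ is a square integrable martingale.

Over long horizons the constant in (4.1) would accumulate. We suppress it by flattening $\Phi_\delta$ near the origin. For $m\ge1$ and $a\ge0$, let $g_m(a)=a^2/(m+a)$. Then

$$a-m\le g_m(a)\le a,\qquad\frac a{m+a}\le g_m'(a)\le\min\Big\{1,\frac{2a}{m+a}\Big\},\qquad0\le g_m''(a)\le\frac2{m+a}.$$

In the rest of this section, $r=\|X(t)\|$.

**Lemma 4.2.** *For $m\ge1$ and $0\le\delta\le1$, the process $g_m(\Phi_\delta(X))$ has drift at most*

$$\frac{C-\frac12r^4-\frac23\delta r^5}{m+r^2},$$

*with $C$ independent of $m$ and $\delta$.*

*Proof.* The expression (4.1) is at most $C-r^2-\frac23\delta r^3$. The factor $g_m'(\Phi_\delta(X))$ lies between $r^2/(m+r^2)$ and $4r^2/(m+r^2)$.

On the ball of radius $b$ about $X$ we have $\Phi_\delta\ge((r-b)^+)^2$, so $g_m''(\Phi_\delta)\le C/(m+r^2)$ there. By Lemma 2.1(ii), the drift is at most

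$$\frac{C(1+r^2)-r^4-\frac23\delta r^5}{m+r^2}.$$

Young's inequality finishes the proof. ∎

**Proposition 4.2.** *For all $x\in H$, $U\in\mathscr U_\rho$ and $T,K>0$,*

$$\mathbb P\Big(\inf_{t\le T}\mathcal E(t)\le-K\Big)\le C\exp\big(-c\min\{K,K^2/T\}\big).$$

*Proof.* Let $f_m(y)=m\|y\|^2/(m+\|y\|^2)$. Then $0\le f_m\le m$ and $\|Df_m(y)\|\le\min\{2\|y\|,\sqrt m\}$. Consider

$$Z=\frac{g_m(\|X\|^2)-M}{m}=-\frac{\mathcal E+f_m(X)}m .$$

The first form and Lemma 4.2 bound its drift $a$. The second form gives the noise bound $h=m^{-1}\min\{2(r+b),\sqrt m\}\le1$. Therefore

$$a+\frac\sigma2h^2e^{bh}\le\frac{C-\frac12r^4+C(1+r^2)(1+r^2/m)}{m(m+r^2)}\le\frac{C_1}{m^2}$$

for all $m\ge m_0$, where $m_0$ is a large constant.

We have $Z(0)\le0$, and $\mathcal E(t)\le-K$ implies $Z(t)\ge K/m-1$. By Lemma 2.1(iii), the probability is at most $\exp(1-K/m+C_1T/m^2)$. Take $m=\max\{m_0,2C_1T/K\}$. ∎

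The next estimate produces the exact constant.

**Proposition 4.3.** *Let $\alpha>1$. In the regime (3.4),*

$$\sup_{U\in\mathscr U_\rho}\mathbb P\big(\mathcal E(T)+\alpha\|X(T)\|^2\ge K\big)\le\exp\Big(-(1-o(1))\frac{\sqrt K\log K}{b\sqrt\alpha}\Big).$$

*Proof.* Fix $\delta\in(0,1/4)$ and put

$$m=\frac{\sqrt K}{\log K},\qquad\lambda=\frac{(1-\delta)\log K}{(1+\delta)b\sqrt\alpha},\qquad F(y)=\|y\|^2+(\alpha-1)g_m(\Phi_\delta(y)).$$

For large $K$ we have $F(x)\le\delta K$ and, for all $y\in H$,

$$F(y)\ge\alpha\|y\|^2-\delta K,\qquad\|DF(y)\|\le2(1+\delta)\alpha\|y\|.$$

Define

$$Z=3\delta K+\mathcal E+F(X)=3\delta K+M+(\alpha-1)g_m(\Phi_\delta(X)).$$

Let $\tau$ be the first time at which $\mathcal E\le-\delta K$ or $Z\ge K$. We apply Lemma 2.1(iii) to $\lambda\sqrt{Z(t\wedge\tau)}$.

Since $\mathcal E$ is continuous, for $t\le\tau$ and every $y\in H$,

$$3\delta K+\mathcal E(t)+F(y)\ge\delta K+\alpha\|y\|^2.$$

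The gradient in $y$ of the square root of the left-hand side thus has norm at most $(1+\delta)\alpha\|y\|(\delta K+\alpha\|y\|^2)^{-1/2}$. As $\lambda/\sqrt K$ is a constant multiple of $1/m$, our process has noise bound

$$h=\min\Big\{\frac{(1-\delta)\log K}{b},\ \frac{C(1+r)}m\Big\}.$$

Before $\tau$ we have $\delta K\le Z\le K$. By concavity of the square root and Lemma 4.2, the drift then satisfies

$$a\le\frac{C-cr^5}{m(m+r^2)}.$$

If $r\le m$, then $h\le C$, and

$$a+\frac\sigma2h^2e^{bh}\le\frac{C-cr^5+C(1+r^2)^2}{m(m+r^2)}\le\frac C{m^2}.$$

If $r>m$, then $r^5/(m(m+r^2))\ge r^2/2$ and $e^{bh}\le K^{1-\delta}$. Since $K^{1-\delta}/m^2\to0$, for large $K$ we get

$$a+\frac\sigma2h^2e^{bh}\le\frac C{m^2}-\frac c2r^2+Cr^2\frac{K^{1-\delta}}{m^2}\le\frac C{m^2}.$$

Because $Z(0)\le4\delta K$, we conclude that

$$\mathbb P\big(\tau\le T,\ Z(\tau)\ge K\big)\le\exp\big(-\lambda(1-2\sqrt\delta)\sqrt K+CT/m^2\big).\tag{4.8}$$

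If $\mathcal E(T)+\alpha\|X(T)\|^2\ge K$, then $Z(T)\ge K$. So either the event in (4.8) occurs or $\inf_{t\le T}\mathcal E(t)\le-\delta K$. By Proposition 4.2 and (3.5), the second event and the term $CT/m^2$ are negligible on the scale $\sqrt K\log K$. Now let $\delta\downarrow0$. ∎

## 5. Bursts of Jumps and Formation of Shocks

We first show that a burst can occur at any time, whatever the present state and the control.

**Lemma 5.1.** *Let $0<\varepsilon\le1/2$. There are $\theta>0$, $n_0\in\mathbb N$ and a unit vector $\varphi\in\operatorname{span}\{e_k\}$ with the following property. For all $n\ge n_0$, $x\in H$, $U\in\mathscr U_\rho$ and $s\ge0$, with $s'=s+\theta/n$,*

$$\mathbb P\Big((X(s'),\varphi)\ge(1-\varepsilon)bn,\ \ \|X(s')\|\le3bn\ \Big|\ \mathscr F_s\Big)\ge e^{-(2+\varepsilon)n\log n}.$$

*Proof.* Put $\delta=\varepsilon/4$. Let $\varphi$ run through a countable dense set of unit vectors in $\operatorname{span}\{e_k\}$. The sets

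$$\Gamma=\{z:(G(z),\varphi)>(1-\delta)b\}$$

then cover $\{\|G\|>(1-\delta)b\}$. We choose $\varphi$ with $\mu(\Gamma)>0$. By $(A_2)$, $\mu(\Gamma)<\infty$. Integration by parts gives

$$|((-Ay+B(y),\varphi))|\le C_\varphi(1+\|y\|^2).\tag{5.1}$$

Set $\theta_1=2/(\kappa\delta b)$, $\theta_2=\delta/(9C_\varphi b)$, $\theta=\theta_1+\theta_2$ and $s_1=s+\theta_1/n$. We use three events.

The first is $\Omega_1=\{\Psi(X(s_1))\le\delta bn\}$. By (4.5) with $\lambda=1$, we have $\mathbb P(\Omega_1|\mathscr F_s)\ge1/2$ for large $n$.

The second is $\Omega_2=\{N((s_1,s']\times\Gamma)=n\}$. It is independent of $\mathscr F_{s_1}$, and

$$\mathbb P(\Omega_2)=e^{-\mu(\Gamma)\theta_2/n}\frac{(\mu(\Gamma)\theta_2/n)^n}{n!}=e^{-2n\log n+O(n)}.$$

For the third, let $\mathscr G_t$ be generated by $\mathscr F_t$ and the whole restriction of $N$ to $(0,\infty)\times\Gamma$. By independence, $W$ and the restriction of $N$ to $\Gamma^c$ remain Wiener and Poisson for $(\mathscr G_t)$. Consider the stochastic integrals against these two noises, started at $s_1$, in the expansions of $\Psi(X)$ and of $(X,\varphi)$. They are $(\mathscr G_t)$-martingales, with brackets at most $4\sigma\theta_2/n$ at time $s'$. Let $\Omega_3$ be the event that both stay in $[-1,1]$ up to $s'$. Doob's inequality gives $\mathbb P(\Omega_3|\mathscr G_{s_1})\ge1/2$ for large $n$. Since $\Omega_1,\Omega_2\in\mathscr G_{s_1}$,

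$$\mathbb P(\Omega_1\cap\Omega_2\cap\Omega_3\,|\,\mathscr F_s)\ge\tfrac14\mathbb P(\Omega_2).$$

On this intersection, each of the $n$ jumps with mark in $\Gamma$ raises $\Psi(X)$ by at most $2b$, and their compensator contributes $O(1/n)$. By (4.2),

$$\sup_{[s_1,s']}\Psi(X)\le\delta bn+2bn+1+O(1/n)\le3bn.$$

Using this bound in (5.1), we obtain for large $n$

$$(X(s'),\varphi)\ge-\delta bn+(1-\delta)bn-9C_\varphi\theta_2b^2n-1-O(1/n)\ge(1-4\delta)bn.\qquad∎$$

**Proposition 5.1.** *In the regime (3.4), uniformly in $U\in\mathscr U_\rho$,*

$$\log\mathbb P(\mathcal Y_T>K)\sim-\frac{\sqrt K\log K}{b\sqrt{\gamma_*}}.$$

*Proof.* If $\mathcal Y_T>K$ and $\alpha>2\gamma_*$, then $\mathcal E(T)+\alpha\|X(T)\|^2\ge2K$. The upper bound follows from Proposition 4.3 on letting $\alpha\downarrow2\gamma_*$.

For the lower bound, fix $\varepsilon\in(0,1/2]$ and take

$$n=\Big\lceil\frac{\sqrt{(1+3\varepsilon)K/\gamma_*}}{(1-\varepsilon)b}\Big\rceil .$$

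Let $s'=T$ if $\gamma\ge1/2$, and $s'=T-1/2$ otherwise. Put $s=s'-\theta/n$.

By Proposition 4.2, $\mathcal E(s)>-\varepsilon K$ with probability at least $1/2$. The integrand of $\mathcal E$ is bounded below by a constant, so on this event $\mathcal E(s')\ge-2\varepsilon K$. By Lemma 5.1, with probability at least $\frac12e^{-(2+\varepsilon)n\log n}$,

$$\tfrac12\mathcal E(s')+\gamma_*\|X(s')\|^2\ge(1+2\varepsilon)K\quad\text{and}\quad\|X(s')\|\le3bn.\tag{5.2}$$

If $\gamma\ge1/2$, this already gives $\mathcal Y_T>K$.

If $\gamma<1/2$, the first quantity in (5.2) is $\frac12M(s')$, while $\mathcal Y_T\ge\frac12M(T)-\frac12\|X(T)\|^2$. On the event (5.2), Lemma 2.1(i), (4.6) and (4.7) give

$$\mathbb E\big[|M(T)-M(s')|+\|X(T)\|^2\,\big|\,\mathscr F_{s'}\big]\le C(1+\|X(s')\|)\le C\sqrt K.$$

Hence $\mathcal Y_T>K$ with conditional probability at least $1/2$.

In both cases we conclude by noting that $2\log n\sim\log K$ and letting $\varepsilon\downarrow0$. ∎

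For powers $q<2$ of the $H^1$ norm, it is not enough to know how much energy is dissipated. We must also know how long the dissipation takes. For this we compare $X$ with the unforced equation.

**Lemma 5.2.** *Let $u$ solve $D_tu=-Au+B(u)$ with $u(0)\in H$. For $0<t\le1$,*

$$\|u(t)\|_{L^\infty}\le t^{-1},\qquad\|u(t)\|_1^2+\|D_\xi^2u(t)\|_{L^\infty}\le Ct^{-3},$$

*where $C$ is an absolute constant.*

*Proof.* We use the Hopf–Cole formula [14]. Extend $u(0)$ to an odd $2$-periodic function. Then $\phi_0(\zeta)=\exp(\frac12\int_0^\zeta u(0))$ is $2$-periodic. Let $\zeta$ be a random variable with density proportional to $e^{-(\zeta-\xi)^2/4t}\phi_0(\zeta)$. Then

$$u=\frac{\mathbb E(\zeta-\xi)}t,\qquad D_\xi u=-\frac1t+\frac{\operatorname{Var}\zeta}{2t^2},\qquad D_\xi^2u=\frac{\mathbb E(\zeta-\mathbb E\zeta)^3}{4t^3}.$$

Write $\zeta-\xi=a+2j$, with $a\in[-1,1)$ and $j\in\mathbb Z$. Given $a$, the weight of $j$ relative to that of $0$ is $e^{-(j^2+ja)/t}\le e^{-(j^2-|j|)}$. So $\mathbb E|\zeta-\xi|^3\le C$, which gives $|D_\xi u|\le Ct^{-2}$ and $|D^2_\xi u|\le Ct^{-3}$.

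Moreover $D_\xi u\ge-1/t$, and $u$ vanishes at both ends of the interval. Hence $|u|\le1/t$ and $\|D_\xi u\|_{L^1}\le2/t$. Finally, $\|u\|_1^2\le\|D_\xi u\|_{L^\infty}\|D_\xi u\|_{L^1}$. ∎

**Proposition 5.2.** *There are $c_*,\theta_*>0$ and $n_*\in\mathbb N$ such that, for all $n\ge n_*$, $x\in H$, $U\in\mathscr U_\rho$ and $s\ge0$,*

$$\mathbb P\Big(\operatorname{Leb}\big\{t\in[s,s+\theta_*/n]:\|X(t)\|_1\ge c_*n^{3/2}\big\}\ge\frac{c_*}n\ \Big|\ \mathscr F_s\Big)\ge e^{-3n\log n}.$$

*Proof.* Apply Lemma 5.1 with $\varepsilon=1/2$, and work conditionally on $\mathscr F_{s'}$, on the event in that lemma. Let $u$ solve the unforced equation with $u(0)=X(s')$, so that $\|u(t)\|\le3bn$.

By (5.1), $\|u(t_1)\|\ge bn/4$ for $t_1=c_1/n$, if $c_1$ is small. By Lemma 5.2, $\|u(t_2)\|\le bn/8$ for $t_2=8/(bn)$. The energy identity gives

$$2\int_{t_1}^{t_2}\|u\|_1^2\,dt\ge\frac3{64}b^2n^2.$$

On $[t_1,t_2]$, Lemma 5.2 gives $\|u\|_1^2+\|D_\xi^2u\|_{L^\infty}\le C_2n^3$. Hence, for suitable $c_2,c_3>0$, the set

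$$\Sigma=\{t\in[t_1,t_2]:\|u(t)\|_1^2\ge c_2n^3\}$$

has measure at least $c_3/n$.

The difference $w(t)=X(s'+t)-u(t)$ starts at $0$ and solves

$$dw=[-Aw+B(w)+D_\xi(uw)+U]\,dt+dL,$$

with the control and the noise shifted by $s'$. We apply Lemma A.1 to $\int_0^1\beta_\delta(w)\,d\xi$. The term with $A$ is non-positive and the term with $B(w)$ vanishes. By (2.3),

$$\big(D_\xi(uw),\beta_\delta'(w)\big)=\int_0^1D_\xi u\,\big(w\beta_\delta'(w)-\beta_\delta(w)\big)d\xi\le\delta\|u\|_1 .$$

Also $\int_0^{t_2}\|u\|_1dt\le\sqrt{t_2}\,\|u(0)\|\le C\sqrt n$. Choosing $\delta=n^{-3/4}$, we find for $t\le t_2$

$$\mathbb E\big[\|w(t)\|_{L^1}\,\big|\,\mathscr F_{s'}\big]\le\delta+C\delta\sqrt n+\Big(\rho+\frac\sigma{2\delta}\Big)t_2\le Cn^{-1/4}.$$

By Fubini's theorem and Markov's inequality, for large $n$ the bound $\|w(t)\|_{L^1}\le c_2/(2C_2)$ holds on at least half of $\Sigma$ with conditional probability at least $1/2$. At almost every such time,

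$$\|u\|_1^2=(D_\xi u,D_\xi X)+(D_\xi^2u,w)\le\|u\|_1\|X\|_1+\tfrac12\|u\|_1^2 .$$

Thus $\|X(s'+t)\|_1\ge\frac12\sqrt{c_2}\,n^{3/2}$ there. Take $\theta_*=\theta+8/b$. ∎

## 6. Long-Time Properties of the Value Function

It remains to treat the term $R(T)$ in (3.2). We begin by showing that the initial datum is forgotten, uniformly in the control.

**Lemma 6.1.** *Let $X$ and $X'$ solve (3.1) with the same control process and with initial data $x$ and $x'$. Then*

$$\mathbb E\int_0^\infty\|X-X'\|\,dt\le C(1+\|x\|+\|x'\|).$$

*Proof.* Put $w=X-X'$ and $\bar X=(X+X')/2$. Then $D_tw=D_\xi^2w+D_\xi(\bar Xw)$.

Test this equation with $\beta_\delta'(w)\phi$, where $\phi\ge0$ is smooth in $\xi$ and absolutely continuous in $t$. By (2.3), the terms containing $\beta''_\delta$ satisfy

$$-\phi\,\beta_\delta''(w)\big(|D_\xi w|^2+\bar XwD_\xi w\big)\le\tfrac\delta4\phi\bar X^2.$$

There are no boundary terms, since $\beta_\delta(0)=\beta_\delta'(0)=0$. Letting $\delta\to0$, we obtain

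$$\Big[\int_0^1|w|\phi\,d\xi\Big]_s^t\le\int_s^t\!\!\int_0^1|w|\big(D_t\phi+D_\xi^2\phi-\bar XD_\xi\phi\big).\tag{6.1}$$

The choice $\phi=1$ shows that $\|w\|_{L^1}$ is non-increasing. For $k\le t<k+1$, choose

$$\phi(t,\xi)=\operatorname{erf}\bigg(\frac{\xi+\int_t^{k+1}\|\bar X\|_{L^\infty}}{2\sqrt{k+1-t}}\bigg).$$

The expression in parentheses in (6.1) equals $-(\|\bar X\|_{L^\infty}+\bar X)D_\xi\phi\le0$. Also $\phi(t,\xi)\to1$ as $t\uparrow k+1$, for each $\xi>0$. With $a_k=\int_k^{k+1}(\|X\|_{L^\infty}+\|X'\|_{L^\infty})\,dt$, this yields

$$\|w(k+1)\|_{L^1}\le\operatorname{erf}\Big(\frac{1+a_k}2\Big)\|w(k)\|_{L^1}.$$

By (4.3) and (4.7), $\mathbb E[a_k|\mathscr F_{k-1}]\le C$ for $k\ge1$. We bound $\|w(k)\|_{L^1}$ by $\|w(k-1)\|_{L^1}$ and use the concavity of $\operatorname{erf}$ on $[0,\infty)$. This gives $\mathbb E\|w(k+1)\|_{L^1}\le\vartheta\,\mathbb E\|w(k-1)\|_{L^1}$ for a constant $\vartheta<1$. Thus $\mathbb E\|w(k)\|_{L^1}\le Ce^{-ck}\|x-x'\|$.

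Finally, $\int_k^{k+1}\|w\|\,dt\le(a_k\|w(k)\|_{L^1})^{1/2}$, and $\mathbb Ea_0\le C(1+\|x\|+\|x'\|)$ by (4.6). Apply the Cauchy–Schwarz inequality and sum over $k$. ∎

From now on, a prime marks the quantities belonging to a second control $U'$, with the same initial datum.

**Lemma 6.2.** *There is $\ell_0\in\mathbb R$ such that, for all $x\in H$, $U\in\mathscr U_\rho$ and $0\le s\le t$,*

$$\mathbb E[R(t)-R(s)\,|\,\mathscr F_s]\ge\ell_0(t-s)-C(1+\|X(s)\|).\tag{6.2}$$

*Moreover, the restriction of $U$ to $[0,s]$ has an admissible continuation $U'$ with*

$$\mathbb E[R'(t)-R'(s)\,|\,\mathscr F_s]\le\ell_0(t-s)+C(1+\|X(s)\|).\tag{6.3}$$

*Proof.* Let $\bar R(t)=\inf_U\mathbb ER(t)$ for the initial datum $0$. For this datum, (4.6) and (4.7) give $\sup_t\mathbb E\|X(t)\|\le C$, so $|\bar R(t)|\le Ct$.

A control is a predictable functional of the noise. If we freeze the noise on $[0,s]$, then $U(s+\cdot)$ becomes an admissible control for the independent shifted noise. By Lemma 6.1, replacing the state $X(s)$ by $0$ changes the conditional mean of $R(t)-R(s)$ by at most $C(1+\|X(s)\|)$. This proves (6.2) with $\bar R(t-s)$ in place of $\ell_0(t-s)$.

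To obtain (6.3) in the same form, continue after $s$ with a control of the shifted noise that comes within $1$ of the infimum $\bar R(t-s)$.

Taking $x=0$ and expectations in these two inequalities gives $|\bar R(s+t)-\bar R(s)-\bar R(t)|\le C$. Apply Fekete's lemma to the subadditive function $\bar R+C$ and to the superadditive function $\bar R-C$. It shows that $\ell_0=\lim\bar R(t)/t$ exists and that $|\bar R(t)-\ell_0t|\le C$. ∎

Since $M$ is a martingale, (3.2) gives

$$\mathbb E[\mathcal C_T|\mathscr F_s]=\frac\sigma2T+\frac12M(s)+\mathbb E[R(T)|\mathscr F_s]+\Big(\gamma-\frac12\Big)\mathbb E\big[\|X(T)\|^2\,\big|\,\mathscr F_s\big].\tag{6.4}$$

By (4.7), the last term is bounded by a constant when $s\le T-1$. Put $\ell=\sigma/2+\ell_0$. Taking $s=0$, we obtain

$$\big|v(T,x)-\ell T-\tfrac12\|x\|^2\big|\le C(1+\|x\|),\qquad T\ge1.\tag{6.5}$$

For $T\ge1$, let $J=\lfloor T\rfloor$ and $t_k=kT/J$. The mesh of this grid lies in $[1,2)$. We single out the controls that remain nearly optimal at every grid time.

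**Definition 6.1.** A control is *regular* for $(T,x)$ if, for $0\le k<J$,

$$\mathbb E[R(T)-R(t_k)\,|\,\mathscr F_{t_k}]\le\ell_0(T-t_k)+C_*(1+\|X(t_k)\|),\tag{6.6}$$

where $C_*$ is the constant fixed in the next lemma.

**Lemma 6.3.** *There is $C_*$, independent of $T$ and $x$, for which the following holds. Every minimiser of $\mathbb E\,\mathcal C_T$ is regular. For every $\varepsilon>0$ there is a regular control with $\mathbb E\,\mathcal C_T\le v(T,x)+\varepsilon$.*

*Proof.* Let $U'$ be the continuation in (6.3) for $s=t_k$ and $t=T$. By (6.4), the inequality (6.6) holds with a suitable $C_*$ as soon as

$$\mathbb E[\mathcal C_T|\mathscr F_{t_k}]\le\mathbb E[\mathcal C_T'|\mathscr F_{t_k}].\tag{6.7}$$

Start from any control. For $k=0,\dots,J-1$ in turn, replace the current control by its continuation $U'$ on the $\mathscr F_{t_k}$-measurable event where (6.7) fails.

The later replacements do not change the control on $[0,t_k]$ and do not increase $\mathbb E[\mathcal C_T|\mathscr F_{t_k}]$. The final control therefore satisfies (6.7) for every $k$, and its mean cost has not increased. For a minimiser, all the replacements occur on null sets. ∎

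**Proposition 6.1.** *Fix $x\in H$. There are $C,c>0$, depending on $x$, such that for all $T\ge1$, $K>0$ and $U\in\mathscr U_\rho$,*

$$\mathbb P\big(R(T)-\ell_0T\le-K\big)\le C\exp\big(-c\min\{K,K^2/T\}\big).$$

*If $U$ is regular, the same bound holds for $\mathbb P(R(T)-\ell_0T\ge K)$.*

*Proof.* We use the martingale form of Bellman's principle [10]. Let

$$S_k=\operatorname{ess\,inf}\big\{\mathbb E[R'(T)|\mathscr F_{t_k}]:U'\in\mathscr U_\rho,\ U'=U\text{ on }[0,t_k]\big\}.$$

This family is closed under pairwise minima, since we may switch between two continuations on an $\mathscr F_{t_k}$-measurable event. So $S_{k+1}$ is a decreasing limit of members of its family, and monotone convergence gives $\mathbb E[S_{k+1}|\mathscr F_{t_k}]\ge S_k$. We have $S_J=R(T)$, and by Lemma 6.2,

$$|S_k-R(t_k)-\ell_0(T-t_k)|\le C(1+\|X(t_k)\|).\tag{6.8}$$

By (4.3), the increments $\Delta_k=S_{k+1}-S_k$ satisfy $|\Delta_k|\le C\,\Xi(t_k,t_{k+1})$. For $k\ge1$, the submartingale property and (4.7) give

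$$\mathbb E[\Delta_k|\mathscr F_{t_{k-1}}]\ge0,\qquad\mathbb E[e^{|\Delta_k|}|\mathscr F_{t_{k-1}}]\le C.$$

For $0\le\lambda\le1$ we have $e^{-\lambda y}\le1-\lambda y+\lambda^2e^{|y|}$. Hence $\mathbb E[e^{-\lambda\Delta_k}|\mathscr F_{t_{k-1}}]\le e^{C\lambda^2}$. By (4.6), the same bound holds for $k=0$ without conditioning, with $C$ depending on $x$.

Since $\Delta_{k-2}$ is $\mathscr F_{t_{k-1}}$-measurable, we can iterate along each parity:

$$\mathbb E\exp\Big(-\lambda\sum_{k\text{ even}}\Delta_k\Big)\le e^{C\lambda^2T},\qquad\mathbb E\exp\Big(-\lambda\sum_{k\text{ odd}}\Delta_k\Big)\le e^{C\lambda^2T}.$$

Chebyshev's inequality, optimised over $\lambda\in[0,1]$, and (6.8) at $k=0$ prove the first claim.

If $U$ is regular, the martingale $S_k=\mathbb E[R(T)|\mathscr F_{t_k}]$ satisfies (6.8), by (6.2) and (6.6). The same argument then applies to $-S_k$. ∎

## 7. Solution of the Overrun Problem

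We can now prove the main results.

**Theorem 7.1.** *Let Assumption 2.1 hold. Fix $\rho,\gamma\in[0,\infty)$ and $x\in H$, and let $\gamma_*=\max\{\gamma,1/2\}$.*

*(i) For $T\ge1$ and $K/(T\log(1+T))^{2/3}\to\infty$,*

$$\log\inf_{U\in\mathscr U_\rho}\mathbb P\big(\mathcal C_T>v(T,x)+K\big)\sim-\frac{\sqrt K\log K}{b\sqrt{\gamma_*}}.\tag{7.1}$$

*(ii) In the same regime, $\log\mathbb P(\mathcal C_T>v(T,x)+K)$ has the asymptotics (7.1) uniformly over the regular controls. These include every minimiser of the mean cost. If $K/T\to\infty$, it has these asymptotics uniformly over all admissible controls.*

*(iii) There are $C,c>0$, depending on $x$, such that for all $T\ge1$ and $K>0$,*

$$\sup_{U\in\mathscr U_\rho}\mathbb P\big(\mathcal C_T<v(T,x)-K\big)\le C\exp\big(-c\min\{K,K^2/T\}\big).$$

*Proof.* By (3.2) and (6.5),

$$\mathcal C_T-v(T,x)=\mathcal Y_T+\big(R(T)-\ell_0T\big)+O(1),$$

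where the last term is deterministic and bounded in $T$. Since $\mathcal Y_T\ge\frac12\mathcal E(T)$, Propositions 4.2 and 6.1 give (iii).

For $\varepsilon\in(0,1/2)$ and large $K$,

$$\mathbb P(\mathcal C_T>v+K)\ge\mathbb P\big(\mathcal Y_T>(1+2\varepsilon)K\big)-\mathbb P\big(R(T)-\ell_0T\le-\varepsilon K\big),\tag{7.2}$$

$$\mathbb P(\mathcal C_T>v+K)\le\mathbb P\big(\mathcal Y_T>(1-2\varepsilon)K\big)+\mathbb P\big(R(T)-\ell_0T\ge\varepsilon K\big).\tag{7.3}$$

Proposition 5.1 evaluates the first term on each right-hand side, uniformly in $U$. By Proposition 6.1 and (3.5), the second term in (7.2) is negligible for all controls. The second term in (7.3) is negligible for regular controls, which exist by Lemma 6.3. Letting $\varepsilon\downarrow0$ proves (i) and the first part of (ii).

If $K/T\to\infty$, then (4.3) and (4.4) with $\lambda=1$ bound the second term in (7.3) by $e^{-cK}$ for every control. This completes (ii). ∎

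**Theorem 7.2.** *Under the hypotheses of Theorem 7.1, choose a regular control for each $T\ge1$. As $T\to\infty$, the laws of $\mathcal C_T/T$ satisfy the large deviation principle with speed $\sqrt T\log T$ and good rate function*

$$I(y)=\frac1b\sqrt{\frac{y-\ell}{\gamma_*}}\quad\text{for }y\ge\ell,\qquad I(y)=+\infty\quad\text{for }y<\ell,$$

*where $\ell=\lim_{T\to\infty}v(T,x)/T$. In particular, for the uncontrolled equation, $\frac1T\int_0^T\|X\|_1^2\,dt$ satisfies this principle with*

$$I(y)=\frac{\sqrt{2y-\sigma}}{b}\quad\text{for }y\ge\frac\sigma2,\qquad I(y)=+\infty\quad\text{for }y<\frac\sigma2.$$

*Proof.* Take $K=|y-\ell|T$ in Theorem 7.1 and use (6.5). After division by $\sqrt T\log T$, we find that $\log\mathbb P(\mathcal C_T/T>y)$ tends to $-I(y)$ for $y>\ell$, and that $\log\mathbb P(\mathcal C_T/T<y)$ tends to $-\infty$ for $y<\ell$. This gives the upper bound for closed sets.

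The function $I$ is continuous and strictly increasing on $[\ell,\infty)$. Subtracting two upper tails shows that an interval $(y,y']$ with $\ell<y<y'$ has rate $I(y)$. Neighbourhoods of $\ell$ have probability tending to one. These two facts give the lower bound for open sets.

For the last assertion take $\rho=\gamma=0$, so that $R=0$ and $\ell=\sigma/2$. ∎

**Theorem 7.3.** *Let Assumption 2.1 hold. Fix $\rho\in[0,\infty)$, $x\in H$, $T>0$ and $0<q\le2$, and put*

$$p=\frac4{3q}\quad\text{if }q\le\frac43,\qquad p=\frac2{3q-2}\quad\text{if }q\ge\frac43 .$$

*There are $C,c,K_0>0$, depending on these data, such that for all $K\ge K_0$ and $U\in\mathscr U_\rho$,*

$$e^{-CK^p\log K}\le\mathbb P\Big(\int_0^T\|X\|_1^q\,dt>K\Big)\le e^{-cK^p\log K}.\tag{7.4}$$

*Consequently, for any $q>0$, $\lambda>0$ and $U\in\mathscr U_\rho$,*

$$\mathbb E\exp\Big(\lambda\int_0^T\|X\|_1^q\,dt\Big)<\infty\quad\Longleftrightarrow\quad q\le\frac43 .$$

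*Proof.* Let $\Xi=\Xi(0,T)$. By (4.3) and Hölder's inequality, $\int_0^T\|X\|_1^q\,dt\le C\,\Xi^{1/p}$. Here we interpolate between the exponents $0$ and $4/3$ when $q\le4/3$, and between $4/3$ and $2$ otherwise. Taking $\lambda=(\log y)/(4b)$ in (4.4) gives $\mathbb P(\Xi>y)\le e^{-cy\log y}$ for large $y$. This proves the upper bound.

For $q\ge4/3$ we use one burst. By Proposition 5.2, the integral is at least $cn^{3q/2-1}$ with probability at least $e^{-3n\log n}$. Take $n=\lceil CK^{2/(3q-2)}\rceil$.

For $q\le4/3$ we apply Proposition 5.2 on $\lfloor nT/\theta_*\rfloor$ consecutive intervals and condition successively. The integral is then at least $cn^{3q/2}$ with probability at least $e^{-Cn^2\log n}$. Take $n=\lceil CK^{2/(3q)}\rceil$. This proves (7.4).

For $q\le2$, the last assertion follows because $p\ge1$ exactly when $q\le4/3$. For $q>2$, use $\|X\|_1^q\ge\|X\|_1^2-1$. ∎

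**Remark 7.1.** The case $q=2$ shows that (1.1) fails for every $\varepsilon>0$, for instance in Example 2.1. So the estimate in [16, Proposition 4.2] cannot hold for the solution. By Fatou's lemma, it cannot hold uniformly along convergent approximations either.

The first variation $\eta^h$ of the solution satisfies $\|\eta^h(t)\|^2\le\|h\|^2\exp(C\int_0^t\|X\|_1^{4/3})$, by the computation in [16, Lemma 4.3]. This needs precisely the endpoint $q=4/3$. By (4.3) and (4.6), for every $k\ge1$,

$$\mathbb E\sup_{t\le T}\|\eta^h(t)\|^k\le C(k,T)\,e^{Ck\|x\|}\|h\|^k.$$

**Remark 7.2.** The proof of (4.4) uses only that $\Psi$ is $2$-Lipschitz and that $\int\|G\|^2e^{2\lambda\|G\|}d\mu$ is bounded. With $\psi$ changed accordingly, it therefore applies for small $\lambda$ to the state dependent coefficients of [15]. Thus $\int_0^T\|X\|_1^{4/3}dt$ has a finite exponential moment under their hypotheses as well.

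**Remark 7.3.** The constant in (7.1) is a nonlinear effect. Delete $B$, take $\rho=0$ and $\gamma=1$, and fix $T$. In the notation of Lemma 5.1, $(e^{-tA}G(z),\varphi)\ge(1-2\delta)b$ for $z\in\Gamma$ and all $t$ in a small fixed interval. The $n$ jumps may then be spread over a window of fixed length before $T$, which has probability $e^{-(1+o(1))n\log n}$. The rest of $X(T)$ is independent of these jumps. So for the heat equation the decay exponent is at most half of that in (7.1).

**Remark 7.4.** The scale $(T\log T)^{2/3}$ is where $\sqrt K\log K$ meets the Gaussian exponent $K^2/T$. We have not determined the overrun probability at or below this scale. We also do not prove that an exact minimiser of the mean cost exists, and none of the results requires one.

## Appendix A. An Itô Formula

**Lemma A.1.** *Let $Y$ be adapted, càdlàg in $H$, with paths in $L^2(0,T;V)$. Suppose that $dY=f\,dt+dL$, where $f$ is progressively measurable with paths in $L^2(0,T;V')$. Let $F\in C^1(H)$ have a $\Lambda$-Lipschitz gradient, with $\|DF(y)\|_1\le C\|y\|_1$ on $V$. Then*

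$$\begin{aligned}dF(Y)={}&\big[((f,DF(Y)))+\chi\big]dt+(DF(Y),Q^{1/2}dW)\\&+\int_{\mathcal Z}\big[F(Y(t-)+G(z))-F(Y(t-))\big]\widetilde N(dt,dz),\end{aligned}$$

*where $\chi$ is progressively measurable and $|\chi|\le\Lambda\sigma/2$. For $F=\|\cdot\|^2$ we have $\chi=\sigma$.*

*Proof.* Let $P_n$ project onto $\operatorname{span}\{e_1,\dots,e_n\}$. Apply the finite dimensional Itô formula to $P_nY$ and to a mollification of $F|_{P_nH}$. The Hessian is bounded by $\Lambda$, so the second order terms form a process that is Lipschitz in time with constant $\Lambda\sigma/2$.

Remove the mollification and then let $n\to\infty$. The stochastic integrals converge in probability by dominated convergence. For the drift, $P_nf\to f$ strongly in $L^2(0,T;V')$. The sequence $DF(P_nY)$ is bounded in $L^2(0,T;V)$ and converges in $L^2(0,T;H)$, so it converges weakly to $DF(Y)$ in $L^2(0,T;V)$. Hence the drift term converges, and so does $F(P_nY(t))$.

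It follows that the second order terms converge in probability at each time. Their limit is adapted and Lipschitz with the same constant, and $\chi$ is its derivative. For $F=\|\cdot\|^2$, the density of these terms is $\operatorname{Tr}(P_nQP_n)+\int\|P_nG\|^2d\mu$, which tends to $\sigma$. ∎

## References

[1] M. Bazhba, J. Blanchet, R. J. A. Laeven and B. Zwart, Large deviations asymptotics for unbounded additive functionals of diffusion processes, preprint (2022).

[2] A. Boritchev and S. Kuksin, *One-Dimensional Turbulence and the Stochastic Burgers Equation*, American Mathematical Society, 2021.

[3] Z. Brzeźniak, W. Liu and J. Zhu, Strong solutions for SPDE with locally monotone coefficients driven by Lévy noise, *Nonlinear Anal. Real World Appl.* 17 (2014), 283–310.

[4] M. Chertkov, I. Kolokolov and V. Lebedev, Tail-constraining stochastic linear-quadratic control: large deviation and statistical physics approach, arXiv:1204.0820.

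[5] G. Da Prato and A. Debussche, Control of the stochastic Burgers model of turbulence, *SIAM J. Control Optim.* 37 (1999), 1123–1149.

[6] G. Da Prato and A. Debussche, Dynamic programming for the stochastic Burgers equation, *Ann. Mat. Pura Appl.* 178 (2000), 143–174.

[7] F. C. De Vecchi, J. Janák and E. Priola, Exponential integrability of the solution to the stochastic Burgers equation driven by white noise, arXiv:2605.03182.

[8] A. Djurdjevac and T. Rosati, Synchronisation for scalar conservation laws via Dirichlet boundary, preprint (2022).

[9] Z. Dong and T. G. Xu, One-dimensional stochastic Burgers equation driven by Lévy processes, *J. Funct. Anal.* 243 (2007), 631–678.

[10] N. El Karoui, Les aspects probabilistes du contrôle stochastique, Lecture Notes in Math. 876, Springer, 1981.

[11] S. Gautam and M. T. Mohan, Kolmogorov equations for stochastic convective Brinkman–Forchheimer equations forced by Lévy noise and its application to infinite horizon problems, arXiv:2606.27324.

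[12] M. Gourcy, Large deviation principle of occupation measure for stochastic Burgers equation, *Ann. Inst. H. Poincaré Probab. Statist.* 43 (2007), 441–459.

[13] A. T. Hill and E. Süli, Dynamics of a nonlinear convection-diffusion equation in multidimensional bounded domains, *Proc. Roy. Soc. Edinburgh Sect. A* 125 (1995), 439–448.

[14] E. Hopf, The partial differential equation $u_t+uu_x=\mu u_{xx}$, *Comm. Pure Appl. Math.* 3 (1950), 201–230.

[15] S. Hu and R. Wang, Asymptotics of stochastic Burgers equation with jumps, arXiv:1904.00567.

[16] M. T. Mohan, K. Sakthivel and S. S. Sritharan, Dynamic programming of the stochastic Burgers equation driven by Lévy noise, arXiv preprint, April 2022.

[17] A. V. Nagaev, Integral limit theorems taking large deviations into account when Cramér's condition does not hold. I, *Theory Probab. Appl.* 14 (1969), 51–64.

[18] D. Nickelsen and H. Touchette, Anomalous scaling of dynamical large deviations, *Phys. Rev. Lett.* 121 (2018), 090602.

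[19] H. Pham, Some applications and methods of large deviations in finance and insurance, arXiv:math/0702473.
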